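# Estimating bivariate tail: a short proof of uniform consistency

Claude

*Autonomous unpublished manuscript*

**Abstract:** Di Bernardino, Maume-Deschamps and Prieur proved that their two-dimensional Peaks-Over-Threshold estimator is uniformly consistent, in absolute error, above thresholds tending to infinity. We deduce this theorem from one identity and the Fréchet–Hoeffding bounds. We keep the Juri–Wüthrich condition on the copula, under which the estimator is defined, and assume nothing about the marginal tails or the fitted parameters. As a complement, for continuous marginals and a common exceedance probability $p_n$ with $p_n\to0$ and $np_n\to\infty$, we determine when the error is $o_{\mathbb P}(p_n)$.

## 1 Introduction

In the Peaks-Over-Threshold method, the mass above a high threshold is estimated by counting. It is then spread out according to a generalized Pareto distribution (GPD),

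$$
V_{k,\sigma}(z)=\begin{cases}1-(1-kz/\sigma)_+^{1/k},&k\ne0,\\ 1-e^{-z/\sigma},&k=0,\end{cases}\qquad z\ge0,\ \sigma>0 .
$$

In their paper *Estimating bivariate tail*, cited below as DMP, Di Bernardino, Maume-Deschamps and Prieur carry this method over to dimension two, building on Juri and Wüthrich (2003). Their main result (Theorem B below) is the uniform consistency of the resulting estimator $\widehat F^*$ of a joint distribution function $F$.

The proof in DMP treats the four terms of $\widehat F^*$ separately. It uses a bivariate Pickands–Balkema–de Haan theorem, the likelihood asymptotics of Smith (1987), a univariate consistency theorem, and Glivenko–Cantelli theorems in dimensions one and two. It is the only earlier proof of this statement known to us. The later article of the same authors (2013) also introduces and estimates a tail dependence parameter. We have seen only its abstract and make no claim about its theorems.

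The proof given here needs none of these tools. Once the four terms are regrouped, $1-\widehat F^*$ is a sum of three nonnegative quantities, each at most an observed frequency of exceedance. Hence $\widehat F^*$, like $F$, tends to $1$ uniformly above the thresholds, whatever GPD parameters are used. This gives the full theorem under fewer hypotheses, together with almost sure convergence and a finite-sample bound (Theorem 1).

The argument also shows that absolute error is a weak criterion here. It is standard in extreme value statistics to compare an error with a tail probability (see for example Smith (1987), Theorem 8.1). We therefore add a result at that scale (Theorem 3), which is not needed for Theorem B.

Section 2 recalls the condition on the copula, and Section 3 the estimator and the theorem of DMP. The results are stated in Section 4. The theorems are proved in the Appendix.

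## 2 On the Juri–Wüthrich condition

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of a pair $(X,Y)$ with distribution function $F(x,y)=C(F_X(x),F_Y(y))$. Here $C$ is a copula, that is, a distribution function on $[0,1]^2$ with uniform marginals. It satisfies the Fréchet–Hoeffding bounds

$$
s+t-1\le C(s,t)\le\min(s,t) \tag{2.1}
$$

and is $1$-Lipschitz in each variable (Nelsen (1999), Section 2.2). Its survival copula is the copula $C^*(s,t)=s+t-1+C(1-s,1-t)$.

**Definition 1** [Condition (JW)] *The copula $C$ satisfies (JW) if it is symmetric, $C^*(\varepsilon,\varepsilon)>0$ for $0<\varepsilon\le1$, and*

$$
\lim_{\varepsilon\downarrow0}\frac{C^*(z\varepsilon,\varepsilon)}{C^*(\varepsilon,\varepsilon)}=g(z),\qquad z\ge0, \tag{2.2}
$$

*for some continuous, strictly increasing $g:[0,\infty)\to[0,\infty)$.*

In particular $g(0)=0$ and $g>0$ elsewhere. On $[0,1]^2$ put

$$
G(s,t)=\frac{g(s/t)\,g(t)}{g(1/t)}\quad(G=0\text{ if }st=0),\qquad K(s,t)=1-g(s)-g(t)+G(s,t).
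$$

**Theorem A** (Juri and Wüthrich (2003), part of Theorem 2.3) *Under (JW), there is $\theta>0$ with $g(z)=z^\theta g(1/z)$ for all $z>0$.*

Thus $G(s,t)=t^\theta g(s/t)$, which is how DMP write it. Matching the two notations is our only use of Theorem A.

## 3 Estimating the tail of bivariate distributions

Let $\widehat F,\widehat F_X,\widehat F_Y$ be the empirical distribution functions of the first $n$ observations, and let $u=u_n$, $v=v_n$ be thresholds. We often drop the index $n$. The frequencies of exceedance are

$$
a=\frac1n\sum_{i=1}^n\mathbf 1_{\{X_i>u\}},\qquad b=\frac1n\sum_{i=1}^n\mathbf 1_{\{Y_i>v\}},\qquad c=\frac1n\sum_{i=1}^n\mathbf 1_{\{X_i>u,\,Y_i>v\}},
$$

and the corresponding probabilities are

$$
p=1-F_X(u),\qquad q=1-F_Y(v),\qquad r=C^*(p,q).
$$

Let $(\hat k_X,\hat\sigma_X)$ and $(\hat k_Y,\hat\sigma_Y)$ be any statistics with values in $\mathbb R\times(0,\infty)$. For $x>u$ and $y>v$ set

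$$
s=1-V_{\hat k_X,\hat\sigma_X}(x-u)\in[0,1],\qquad t=1-V_{\hat k_Y,\hat\sigma_Y}(y-v)\in[0,1].
$$

The univariate tail estimators of $F_X(x)$ and $F_Y(y)$ are $1-as$ and $1-bt$. The estimator of DMP (their (4.6) and (6.3)) is

$$
\widehat F^*(x,y)=c\,K(s,t)+C(1-a,1-bt)+C(1-as,1-b)-\widehat F(u,v). \tag{3.1}
$$

As in DMP, the copula in (3.1) is taken as known. The uniform error is

$$
D_n=\sup_{x>u_n,\;y>v_n}\big|F(x,y)-\widehat F^*(x,y)\big| .
$$

**Theorem B** (DMP, Theorems 9 and 10) *Let $F$ be absolutely continuous and let $C$ satisfy (JW). Take deterministic thresholds $u_n\to\infty$ and $v_n=F_Y^{-1}(F_X(u_n))$, or $v_n=u_n$ when $F_X=F_Y$. Suppose that:*

- *$1-F_X(x)=x^{-\alpha}L(x)$ with $\alpha>0$, and for each $z>0$, as $x\to\infty$,*
$$
\frac{L(zx)}{L(x)}=1+\gamma\,\phi(x)\int_1^z w^{\rho-1}dw+o(\phi(x)),
$$
*where $\gamma\in\mathbb R$, $\rho\le0$ and $0<\phi(x)\to0$;*
- *$np_n\to\infty$, and $\sqrt{np_n}\,\gamma\,\phi(u_n)$ has a finite limit;*
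- *$F_Y$ and $v_n$ satisfy the analogous conditions.*

*If the GPD parameters are fitted to the excesses by maximum likelihood, then $D_n\to0$ in probability.*

## 4 Convergence results in the bivariate case

**Theorem 1** *Assume (JW). For every sample, all thresholds and all values of the GPD parameters,*

$$
D_n\le\max(p+q-r,\ a+b+c). \tag{4.1}
$$

*Consequently:*

*(i) for deterministic thresholds, $\mathbb E D_n\le2(p_n+q_n)$;*

*(ii) for thresholds, possibly random, that both tend to $+\infty$ almost surely, $D_n\to0$ almost surely.*

See the Appendix for the proof.

**Corollary 2** *Theorem B holds. Under its hypotheses, moreover, $\mathbb E D_n\le4p_n$ and $D_n\to0$ almost surely. The almost sure convergence persists if $v_n$ is replaced by the estimated threshold $\hat v_n=\widehat F_Y^{-1}(\widehat F_X(u_n))$ of DMP, Section 7.3.*

*Proof:* Since $F_Y$ is continuous, $q_n=p_n\to0$. Part (i) and Markov's inequality give Theorem B.

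For the rest, fix an integer $M$. We have $F_Y(M)<1$ and $F_X(u_n)\to1$, so $v_n>M$ eventually. Almost surely, $\widehat F_Y(M)\to F_Y(M)<1$, and $\widehat F_X(u_n)=1-a_n\to1$ by (5.2) below. So $\hat v_n>M$ eventually as well. Part (ii) therefore applies to both thresholds. $\square$

**Remark 1** The likelihood may have several local maxima, or none. Theorem 1 covers every rule for choosing among them and every default value. It also covers the use of the parameters fitted to $X$ for both marginals, as DMP do when $F_X=F_Y$.

The constant function $1$ also satisfies the conclusion of Theorem B, with error $2p_n-r_n\in[p_n,2p_n]$. The quality of the GPD fit becomes visible after division by $p_n$. To measure it, put

$$
s_0=\frac{1-F_X(x)}{p},\qquad t_0=\frac{1-F_Y(y)}{q},\qquad \delta_X=\sup_{x>u}|s-s_0|,\qquad\delta_Y=\sup_{y>v}|t-t_0| .
$$

**Theorem 3** *Assume (JW), continuous marginals, and deterministic thresholds with $q_n=p_n\to0$ and $np_n\to\infty$. There are random variables $\eta_n\to0$ in probability, not depending on the GPD parameters, such that*

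$$
\max(\delta_X,\delta_Y)-\eta_n\le D_n/p_n\le\delta_X+\delta_Y+\eta_n .
$$

*Hence $D_n=o_{\mathbb P}(p_n)$ if and only if $\delta_X$ and $\delta_Y$ tend to $0$ in probability.*

This is also proved in the Appendix.

**Remark 2** Suppose that $1-F_X$ is regularly varying with index $-\alpha<0$, that $u_n\to\infty$, and that $(\hat k_X,\hat\sigma_X/u_n)\to(-1/\alpha,1/\alpha)$ in probability. At $x=u_nz$, $z\ge1$, both $s$ and $s_0$ then tend to $z^{-\alpha}$ in probability. They are nonnegative and nonincreasing in $z$, and the limit is continuous and vanishes at infinity. The convergence is therefore uniform, and $\delta_X\to0$ in probability. For the consistency of likelihood estimators in this sense, see Smith (1987), Theorem 3.2.

## 5 Appendix: proofs and auxiliary results

*Proof* [Theorem 1]: We first check that $0\le K\le1$. This is known from Juri and Wüthrich (2003), and the verification is short. Let $(U,W)$ have distribution function $C^*$, and put $G_\varepsilon(s,t)=C^*(s\varepsilon,t\varepsilon)/C^*(\varepsilon,\varepsilon)$. By inclusion–exclusion,

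$$
K_\varepsilon(s,t):=1-G_\varepsilon(s,1)-G_\varepsilon(1,t)+G_\varepsilon(s,t)=\mathbb P[U>s\varepsilon,\,W>t\varepsilon\mid U\le\varepsilon,\,W\le\varepsilon].
$$

If $st=0$, then $G_\varepsilon(s,t)=0$. Otherwise, symmetry and (2.2) give, as $\varepsilon\downarrow0$,

$$
G_\varepsilon(s,t)=\frac{C^*(s\varepsilon,t\varepsilon)}{C^*(t\varepsilon,t\varepsilon)}\cdot\frac{C^*(t\varepsilon,t\varepsilon)}{C^*(\varepsilon,t\varepsilon)}\cdot\frac{C^*(t\varepsilon,\varepsilon)}{C^*(\varepsilon,\varepsilon)}\longrightarrow\frac{g(s/t)\,g(t)}{g(1/t)}=G(s,t).
$$

Likewise $G_\varepsilon(s,1)\to g(s)$ and $G_\varepsilon(1,t)\to g(t)$. So $K=\lim K_\varepsilon$ is a limit of probabilities.

Now substitute $\widehat F(u,v)=1-a-b+c$ in (3.1):

$$
1-\widehat F^*(x,y)=\big[1-b-C(1-as,1-b)\big]+\big[1-a-C(1-a,1-bt)\big]+c\,\big[1-K(s,t)\big]. \tag{5.1}
$$

By (2.1), the first term lies in $[0,a]$ and the second in $[0,b]$. The third lies in $[0,c]$. Thus, for all $x>u$ and $y>v$,

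$$
0\le1-\widehat F^*(x,y)\le a+b+c,\qquad 0\le1-F(x,y)\le1-F(u,v)=p+q-r .
$$

This proves (4.1).

For (i), bound the maximum by the sum and use $\mathbb E(a+b+c)=p+q+r$. This is all that Theorem B requires.

For (ii), fix an integer $M$. Almost surely $u_n\ge M$ eventually, so the strong law of large numbers gives

$$
\limsup_n a_n\le1-F_X(M)\quad\text{almost surely.} \tag{5.2}
$$

Letting $M\to\infty$ yields $a_n\to0$. In the same way $b_n\to0$. Since $c_n\le a_n$ and $p_n,q_n\to0$, the bound (4.1) tends to $0$ almost surely. $\square$

*Proof* [Theorem 3]: Here we compare term by term, as DMP do, but keep track of the factor $p$. Let $H(x,y)=C(1-ps,1-pt)$. Rewriting (5.1) with $C^*$, and using the definition of $K_p$ with $r=C^*(p,p)$, we get

$$
\begin{aligned}
1-\widehat F^*&=as-C^*(as,b)+bt-C^*(a,bt)+c\,[1-K(s,t)],\\
1-H&=ps-C^*(ps,p)+pt-C^*(p,pt)+r\,[1-K_p(s,t)].
\end{aligned}
$$

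The copula $C^*$ is $1$-Lipschitz in each variable, $0\le K\le1$ and $r\le p$. Hence $|\widehat F^*-H|\le p\,\eta_n$, where

$$
\eta_n=\frac{3|a-p|+3|b-p|+|c-r|}{p}+\sup_{[0,1]^2}|K-K_p| .
$$

The frequencies $a,b,c$ have means $p,p,r$ and variances at most $p/n$. By Proposition 4 below,

$$
\mathbb E\,\eta_n\le\frac7{\sqrt{np}}+\sup_{[0,1]^2}|K-K_p|\longrightarrow0 .
$$

Finally, $F(x,y)=C(1-ps_0,1-pt_0)$, so $|H-F|\le p(\delta_X+\delta_Y)$. As $y\to\infty$ with $x$ fixed, $t$ and $t_0$ tend to $0$, so $|H-F|\to p|s-s_0|$. Thus $\sup|H-F|\ge p\,\delta_X$, and symmetrically $\sup|H-F|\ge p\,\delta_Y$. The triangle inequality gives both bounds. $\square$

### Auxiliary result

**Proposition 4** *Under (JW), $K$ is continuous on $[0,1]^2$, and $K_\varepsilon\to K$ uniformly as $\varepsilon\downarrow0$.*

*Proof:* The function $G$ is continuous on $(0,1]^2$ by its formula. Passing to the limit in $0\le G_\varepsilon(s,t)\le\min(G_\varepsilon(s,1),G_\varepsilon(1,t))$ gives $0\le G(s,t)\le\min(g(s),g(t))$. So $G$ is continuous on the axes too, and $K$ is continuous.

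The rest is Pólya's classical argument. Given $\beta>0$, choose a finite rectangular grid such that $K$ oscillates by at most $\beta$ on each closed cell. Since $K_\varepsilon$ is nonincreasing in each variable, its values on a cell lie between its values at two opposite corners. Pointwise convergence at the grid points gives $\limsup_{\varepsilon\downarrow0}\sup|K_\varepsilon-K|\le\beta$. $\square$

Since $K$ is continuous, so is $\widehat F^*$. As $F$ is right-continuous, $D_n$ is a supremum over rational points and is therefore measurable.

## References

Di Bernardino, E., Maume-Deschamps, V. and Prieur, C. (DMP). *Estimating bivariate tail.* Preprint.

Di Bernardino, E., Maume-Deschamps, V. and Prieur, C. (2013). Estimating a bivariate tail: a copula based approach. *Journal of Multivariate Analysis* **119**, 81–100.

Juri, A. and Wüthrich, M. V. (2003). Tail dependence from a distributional point of view. *Extremes* **6**, 213–246.

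Nelsen, R. B. (1999). *An Introduction to Copulas.* Springer, New York.

Smith, R. L. (1987). Estimating tails of probability distributions. *Annals of Statistics* **15**, 1174–1207.
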